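# Neyman-Pearson classification: the sample size requirement under heavy-tailed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neyman-Pearson (NP) paradigm asks for a classifier whose type I error is at most $\alpha$ with probability at least $1-\delta$. The nonparametric umbrella algorithm achieves this for every scoring function, but it needs $\log\delta/\log(1-\alpha)$ observations from class 0. Tong, Xia, Wang and Feng (2020) removed this requirement for linear scores under the linear discriminant analysis model, and asked about quadratic and heavy-tailed models.

We determine how many class 0 observations are needed to threshold an arbitrary score, in arbitrary dimension, with no assumption on class 1. Let class 0 be distributed as $\mu+\Lambda f+bG$. Here $G$ is Gaussian, the latent pair $(f,b)$ has a known law, and $\mu$, $\Lambda$ and $\mathrm{Cov}(G)$ are unknown. Under a positivity condition and a moment condition, the requirement is asymptotic, as $\alpha\to0$, to the upper $\alpha$-quantile of one explicit random variable.

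This gives $2\log(1/\alpha)$ for Gaussian laws and for multivariate $t$ laws with at least one degree of freedom. It gives a power of $1/\alpha$ for variance-gamma laws and heavy-tailed factor models. For a multivariate $t$ law observed with Gaussian noise, we show that the parametric assumption does not save a single observation. We also prove NP oracle inequalities for $t$ models with sample size polylogarithmic in $1/\alpha$.

## 1. Introduction

A binary classifier can err in two ways. Its *type I error* is the probability of labelling a class 0 observation as 1, and its *type II error* is the probability of the opposite mistake. In disease screening or fraud detection the first mistake is far more serious. The *Neyman-Pearson (NP) paradigm* (Cannon et al., 2002; Scott and Nowak, 2005; Rigollet and Tong, 2011) therefore minimizes the type II error subject to a bound $\alpha$ on the type I error. A classifier learned from data should respect this bound with probability at least $1-\delta$.

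The standard construction trains a scoring function and then thresholds it using left-out class 0 observations. The umbrella algorithm of Tong, Feng and Li (2018) uses an order statistic as the threshold. It works for every score and every distribution, provided that the left-out sample has size at least

$$n_{\rm np}(\alpha,\delta)=\lceil \log\delta/\log(1-\alpha)\rceil. \tag{1}$$

This is the tolerance limit sample size of Wilks (1941). For $\alpha=10^{-4}$ and $\delta=.05$, it amounts to $29{,}956$ observations from the class that is typically scarce.

Tong, Xia, Wang and Feng (2020) showed that a parametric assumption can lift the requirement. They work under the linear discriminant analysis (LDA) model with a linear score, whose class 0 law is then normal. They proposed quadratic discriminant analysis (QDA) and the heavy-tailed models of finance as the next cases. Since then, Wang et al. (2024) have removed sample splitting under LDA, with asymptotic type I error control, and Gruffaz, Fawad and Nevalainen (2026) have approached very small $\alpha$ through extreme value theory. These works leave open how small the sample can be when the features follow a parametric model and the score is arbitrary.

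There are two obstacles. First, a model for the features says little about the output of a random forest or a neural network, and its parameters cannot be estimated when the dimension exceeds the sample size. Second, a Gaussian sample can be rotated into another Gaussian sample, as in rotation tests (Langsrud, 2005), but a multivariate $t$ sample cannot. Each of its observations carries its own unobserved scale.

We answer the question for class 0 laws of the form $\mu+\Lambda f+bG$. Put $v=(1,f)/b$, and let $Z$ be an independent standard normal variable. Theorem 1 shows that the requirement is asymptotic to the upper $\alpha$-quantile of

$$v^\top(\mathbb E\,vv^\top)^{-1}v+Z^2 .$$

The Gaussian part, whatever its dimension, costs as much as one coordinate. The remaining cost depends on the size of the latent variables *relative to the noise scale*. Heavy tails caused by a common scale can therefore be free, while a sharp central peak or a single heavy-tailed factor is expensive. With two different latent scales the requirement returns exactly to (1) (Theorem 2). The lower bounds apply to all thresholding rules, including those that know the score completely and have unlimited computing power.

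Section 2 defines the requirement and the models. Section 3 constructs the classifiers, and Section 4 states the results. Section 5 works out examples, and Section 6 discusses limitations. The longer proofs are in the Appendix.

## 2. Notations and model setup

Let $P_0$ and $P_1$ be the class-conditional laws on $\mathbb R^d$. A classifier $\phi$ has errors $R_0(\phi)=P_0(\phi=1)$ and $R_1(\phi)=P_1(\phi=0)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $L=\log(1/\alpha)$.

A *score* is a Borel function $s:\mathbb R^d\to\mathbb R$. It is trained on separate data and treated as fixed. Its oracle threshold and oracle classifier at level $a$ are

$$C_a=\inf\{t:P_0(s>t)\le a\},\qquad \phi_a=\mathbb 1(s>C_a).$$

If $s$ is the density ratio and has a continuous law, then $\phi_\alpha$ is the NP oracle.

A *model* $\mathcal P$ is a collection of class 0 laws, in all dimensions $d$. We observe $X_1,\dots,X_n$ i.i.d. from some $P_0\in\mathcal P$. A *thresholding rule* assigns to each score a possibly randomized statistic $\widehat C\in[-\infty,\infty]$, and returns $\hat\phi=\mathbb 1(s>\widehat C)$. It may depend on $s$ in any way.

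**Definition 1.** A thresholding rule is

- *valid* if $\mathbb P\{R_0(\hat\phi)>\alpha\}\le\delta$ for all $P_0\in\mathcal P$ and all $s$;
- *informative* if for every $\eta>0$ there is $\alpha'\in(0,1)$ such that $\mathbb P(\widehat C\le C_{\alpha'})\ge1-\eta$ for all $P_0\in\mathcal P$ and all $s$.

The *sample size requirement* $n^*(\alpha,\delta;\mathcal P)$ is the least $n$ for which a valid and informative rule exists.

The event $\widehat C\le C_{\alpha'}$ implies $R_1(\hat\phi)\le R_1(\phi_{\alpha'})$ for every $P_1$. Informativeness thus asks that a good enough score give a useful classifier, where "good enough" does not depend on the dimension. It excludes the rule $\widehat C=\infty$.

Two cases connect the definition to earlier work. The rule $\widehat C=\max_i s(X_i)$ is informative, and it is valid when $(1-\alpha)^n\le\delta$. Hence $n^*\le n_{\rm np}$ for every model. If instead we allow only linear scores and Gaussian $P_0$, the classical normal tolerance limit has both properties with $n=2$, for every $\alpha$.

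Fix $k\ge1$ and a law $Q$ for a pair $(f,b)\in\mathbb R^{k-1}\times(0,\infty)$. The model $\mathcal P(Q)$ consists of the laws of

$$X=\mu+\Lambda f+bG,\qquad (f,b)\sim Q,\quad G\sim\mathcal N(0,\Sigma)\ \text{ independent}, \tag{2}$$

for all $d$, $\mu$, $\Lambda$ and positive semidefinite $\Sigma$. When $k=1$ there is no factor $f$, and (2) is a normal variance mixture (McNeil, Frey and Embrechts, 2015).

With $M=(\mu,\Lambda)$ and $v=(1,f)/b\in\mathbb R^k$, we have $X=b(Mv+G)$. The first coordinate of $v$ is $v^{(1)}=1/b$. Thus $v$ determines $(f,b)$, and we write $Q$ for its law as well.

**Assumption 1.** The matrix $\Omega=\mathbb E\,vv^\top$ is finite and invertible.

**Assumption 2.** One of the following holds.

- *Random scale:* $(f,b)$ has a positive density on $\mathbb R^{k-1}\times(0,\infty)$.
- *Fixed scale:* $b\equiv1$, and either $k=1$ or $f$ has a positive density on $\mathbb R^{k-1}$.

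Write $|v|_*^2=v^\top\Omega^{-1}v$. With $Z\sim\mathcal N(0,1)$ independent of $v$, define $T$ and $q(\alpha)$ by

$$T=|v|_*^2+Z^2,\qquad \mathbb P\{T>q(\alpha)\}=\alpha. \tag{3}$$

Note that $q(\alpha)\to\infty$ as $\alpha\to0$.

## 3. Constructing NP classifiers from linear combinations

### 3.1 The threshold

We evaluate the score at random linear combinations of the observations. Let $\mathbf X=(X_1,\dots,X_n)$ be the $d\times n$ data matrix, let $\Pi$ be a law for a coefficient vector $c\in\mathbb R^n$, and let $\tau\in(0,1)$. Set

$$\widehat P(B)=\Pi\{c:\mathbf Xc\in B\},\qquad \widehat C=\inf\{t:\widehat P(s>t)\le\tau\}. \tag{4}$$

The umbrella algorithm is the case in which $\Pi$ is uniform on the coordinate vectors. We make the following choices instead.

- For a random scale, $c_i=z_i/\sum_l z_l$, where $z_1,\dots,z_n$ are i.i.d. standard Cauchy.
- For a fixed scale, $c$ is uniform on $\{c:\sum_ic_i=1,\ |c|=1\}$.

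The rule estimates neither the parameters nor the latent variables. It depends on $Q$ only through the type of scale and the number $\tau$.

The definitions give

$$R_0(\hat\phi)>\alpha\ \Rightarrow\ \widehat P(s\ge C_\alpha)\le\tau,\qquad\quad \widehat P(s>C_a)\le\tau\ \Rightarrow\ \widehat C\le C_a. \tag{5}$$

Moreover, $P_0(s\ge C_\alpha)\ge\alpha$ and $P_0(s>C_a)\le a$. It therefore suffices to compare $\widehat P(B)$ with $P_0(B)$ for one fixed Borel set $B$ at a time.

### 3.2 What the combinations can reach

Write $X_i=b_i(Mv_i+G_i)$, $V=(v_1,\dots,v_n)$ and $\mathbf G=(G_1,\dots,G_n)$. Take a unit vector $u\in\mathbb R^n$ with $Vu=v$ and $v^{(1)}>0$. The coefficients $c_i=u_i/(b_iv^{(1)})$ sum to one, and

$$\mathbf Xc=(Mv+\mathbf Gu)/v^{(1)}. \tag{6}$$

This has the form of a new observation with latent value $v$. Such a $u$ exists when the leverage

$$h(v)=v^\top(VV^\top)^{-1}v\approx|v|_*^2/n$$

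is less than one. The admissible vectors $u$ then form a sphere $S_v$ of radius $\sqrt{1-h(v)}$, parallel to $\ker V$.

As $u$ ranges over $S_v$, a standardized coordinate of $\mathbf Gu$ reaches values up to about $\sqrt{n-|v|_*^2}$. So in one Gaussian dimension, the combinations reach roughly the region $\{T\le n\}$. We will show that higher dimensions are asymptotically no worse, and that no rule can see beyond this region.

## 4. Theoretical analysis

### 4.1 Two technical lemmas

The first lemma says that the Gaussian image of a sphere meets every set that is not too small.

**Lemma 1.** Let $E\subset\mathbb R^n$ be a subspace of dimension $m\ge3$, and let $u_0\perp E$ satisfy $|u_0|^2=h<1$. Let $\sigma$ be the law of $u_0+\sqrt{1-h}\,y$, where $y$ is uniform on the unit sphere of $E$. Let $\mathbf G$ have $n$ i.i.d. $\mathcal N(0,\Sigma)$ columns. For a Borel set $B\subset\mathbb R^d$, put

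$$p=\mathbb P(G_1\in B),\qquad \hat p=\sigma\{u:\mathbf Gu\in B\}.$$

Then for every $\lambda>0$,

$$\mathbb E\exp\{\lambda A(1-\hat p^{1/j})\}\le p^{-\lambda},\qquad\text{where } j=\frac{m-2}2,\quad A=\frac{(1-h)\,j\,m^{-1/j}}{1+\lambda}.$$

In particular, the set is met with high probability when $\log(1/p)$ is somewhat smaller than $(1-h)m/2$. The closest published result that we know is the sampling theorem of Klartag and Regev (2011). It shows that a random subspace of dimension $m$ in $\mathbb R^{2m}$ accurately samples spherical sets of measure at least $C\exp(-cm^{1/3})$. We need exponentially small sets, with the exact constant in the exponent. Our proof is in the spirit of Neveu's (1976) martingale proof of hypercontractivity and Borell's (1982) reverse inequality.

The second lemma supplies the lower bounds. Let $(b,w)$ be a random pair with $b>0$ and $w\in\mathbb R^r$. We say that $\mathcal P$ *can hide* $w$ if it contains the law of the array

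$$X_{lj}=b\,\big\{Z_{lj}+\mathbb 1(j=j_l)\langle\theta_l,w\rangle\big\},\qquad 1\le l\le H,\quad 1\le j\le N, \tag{7}$$

for all $H$ and $N$, all $\theta_l\in\mathbb R^r$, and all positions $j_l$. Here the $Z_{lj}$ are i.i.d. $\mathcal N(0,1)$ and independent of $(b,w)$.

**Lemma 2.** Suppose that $\mathcal P$ can hide $w$, and that $\mathbb P(|w|>\rho)>\alpha$ for some $\rho>0$. Let $w_1,\dots,w_n$ be independent copies of $w$, and put

$$p_n=\mathbb P\{\|(w_1,\dots,w_n)\|<\rho\}.$$

Take any valid rule that uses $n$ observations, and any $\alpha'>0$. Then there are $P_0\in\mathcal P$ and a set $B$ with $P_0(B)\le\alpha'$ such that, for the score $\mathbb 1_B$,

$$\mathbb P(\hat\phi\equiv0)\ge p_n-\delta-\alpha'.$$

In particular, $p_n>\delta$ implies $n^*>n$.

If $P_1$ is concentrated on $B$, the classifier $\mathbb 1_B$ has type I error at most $\alpha'$ and type II error zero. The rule nevertheless has type II error one with the stated probability. Knowing $P_1$ does not help it, because $P_1$ is the same throughout the proof.

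### 4.2 The sample size requirement

**Theorem 1.** Fix $\delta\in(0,1)$. Under Assumptions 1 and 2,

$$\lim_{\alpha\to0}\frac{n^*(\alpha,\delta;\mathcal P(Q))}{q(\alpha)}=1.$$

More precisely, fix $\varepsilon\in(0,1/2)$ and let $\alpha\to0$.

(i) Suppose $n\le(1-\varepsilon)q(\alpha)$. For every valid rule, there are problems on which an oracle threshold has type II error zero and arbitrarily small type I error, while $\hat\phi\equiv0$ with probability at least $1-\delta-o(1)$. This part needs only Assumption 1.

(ii) Suppose $q(\alpha)\le(1-2\varepsilon)n$ and $\alpha$ is small enough. Then the rule (4) is valid and informative for a suitable $\tau=\tau(n,\varepsilon,\delta,Q)$.

*Proof of (i).* Take $w=(\Omega^{-1/2}v,Z)$. Then $bw=(\Omega^{-1/2}(1,f),bZ)$, so the array (7) has the form (2). Hence $\mathcal P(Q)$ can hide $w$.

We have $|w|^2=T$ and $\mathbb E\,ww^\top=I$. Put $\rho^2=(1-\varepsilon/2)q(\alpha)$. Since $Z^2$ has a positive density on $(0,\infty)$, we have $\mathbb P(|w|>\rho)>\alpha$.

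The probability $p_n$ decreases in $n$, so we may take $n=\lfloor(1-\varepsilon)q(\alpha)\rfloor$. The law of large numbers gives $\|\sum_iw_iw_i^\top\|/n\to1$, and therefore $p_n\to1$. Lemma 2 completes the proof. ∎

Part (ii) is proved in the Appendix. The next theorem shows that it matters that all Gaussian directions in (2) share one scale.

**Theorem 2.** Let $(b,b')$ be a pair of positive random variables with a known law, such that $b'/b$ has no atoms. Let $\mathcal P$ consist of the laws of

$$\mu+bG+b'G',$$

where $G$ and $G'$ are centered Gaussian vectors with arbitrary covariances, and $G$, $G'$ and $(b,b')$ are independent. Then, for all $\alpha,\delta\in(0,1)$,

$$n^*(\alpha,\delta;\mathcal P)=n_{\rm np}(\alpha,\delta).$$

*Proof.* We know that $n^*\le n_{\rm np}$. Suppose that $(1-\alpha)^n>\delta$. Because $b'/b$ has no atoms, there is $\rho>0$ with

$$\mathbb P(b'/b>\rho)>\alpha\qquad\text{and}\qquad\mathbb P(b'/b<\rho)^n>\delta.$$

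For every $r$, the model can hide $w=(b'/b)\,\xi/\sqrt r$, where $\xi\sim\mathcal N(0,I_r)$. As $r\to\infty$, the Gram matrix of $n$ independent copies of $\xi/\sqrt r$ tends to $I_n$. Hence, in probability,

$$|w|\to b'/b,\qquad\|(w_1,\dots,w_n)\|\to\max_i b_i'/b_i.$$

For large $r$, Lemma 2 applies with $p_n>\delta$, so $n^*>n$. ∎

Taking $b\equiv1$ covers a multivariate $t$ vector observed with Gaussian noise. In this fully parametric model, the sample size requirement of the umbrella algorithm cannot be improved.

### 4.3 NP oracle inequalities

We now quantify the type II error in the multivariate $t_\nu$ model, where $k=1$ and $b^2\sim\nu/\chi^2_\nu$. In this model $q(\alpha)\sim2L/\min(\nu,1)$.

**Theorem 3.** Fix $\delta\in(0,1/2)$. The guarantees below are uniform over $d$, $\mu$, $\Sigma$, $s$ and $P_1$.

(a) Let $\nu>0$, $\varepsilon\in(0,1/2)$ and $n=\lceil q(\alpha)/(1-2\varepsilon)\rceil$. There is a constant $K_1=K_1(\nu,\varepsilon,\delta)$ such that, for small $\alpha$, the valid rule of Theorem 1(ii) satisfies

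$$\mathbb P\{R_1(\hat\phi)\le R_1(\phi_{\alpha^{K_1}})\}\ge1-\delta.$$

(b) Let $\nu>4$, $\alpha\le0.1$ and $\alpha\le\varepsilon\le1/2$. There is a constant $K_2=K_2(\nu,\delta)$ such that, if $n\ge K_2L^2/\varepsilon^2$, some rule of the form (4) is valid and satisfies

$$\mathbb P(\widehat C\le C_{(1-\varepsilon)\alpha})\ge1-\delta.$$

Consequently, with probability at least $1-2\delta$,

$$\text{(I)}\ \ R_0(\hat\phi)\le\alpha,\qquad\text{(II)}\ \ R_1(\hat\phi)\le R_1(\phi_{(1-\varepsilon)\alpha}).$$

Conversely, every valid rule with this bound on $\widehat C$ needs $n\ge c(\delta)L^2/\varepsilon^2$, where $c(\delta)>0$.

No margin or detection condition is needed. If $a\mapsto1-R_1(\phi_a)$ is concave, then (II) says that $\hat\phi$ retains at least a fraction $1-\varepsilon$ of the oracle's power.

## 5. Examples

Theorem 1 reduces each model to a univariate tail calculation. In the table, $\delta$ is fixed and $\alpha\to0$.

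| Class 0 model | Latent law | Requirement $n^*$ |
|---|---|---|
| Gaussian (covers QDA) | $b\equiv1$ | $\sim2\log(1/\alpha)$ |
| Multivariate $t_\nu$ | $b^2\sim\nu/\chi^2_\nu$ | $\sim2\log(1/\alpha)/\min(\nu,1)$ |
| Symmetric normal inverse Gaussian | $b^2$ inverse Gaussian | $\sim2\log(1/\alpha)$ |
| Symmetric variance-gamma, shape $\gamma>1$ | $b^2\sim\mathrm{Gamma}(\gamma,1)$ | $\sim(\gamma-1)\{\Gamma(\gamma+1)\alpha\}^{-1/\gamma}$ |
| One $t_\nu$ factor plus Gaussian noise, $\nu>2$ | $f\sim t_\nu$, $b\equiv1$ | $\asymp\alpha^{-2/\nu}$ |
| Multivariate $t_\nu$ plus Gaussian noise | Theorem 2 | $=n_{\rm np}(\alpha,\delta)$ |

**Logarithmic requirements.** The exponential tail rate of $T$ is the smaller of $1/2$ and the rate of $|v|_*^2$. In the Gaussian model, $|v|_*^2=1$. In the $t_\nu$ model, $|v|_*^2=\chi_\nu^2/\nu$ has rate $\nu/2$. If $b^2$ is inverse Gaussian with mean $m$ and shape $\gamma$, then $b^{-2}$ has rate $\gamma/2$ and mean $1/m+1/\gamma$. So $|v|_*^2$ has rate $(1+\gamma/m)/2>1/2$.

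**Polynomial requirements.** When $|v|_*^2$ has a power tail, adding $Z^2$ does not change the tail asymptotics. In the variance-gamma model,

$$\mathbb P(b^{-2}>y)\sim y^{-\gamma}/\Gamma(\gamma+1),\qquad\mathbb E\,b^{-2}=1/(\gamma-1).$$

In the factor model, $|v|_*^2=1+(\nu-2)f^2/\nu$.

Thus the multivariate Cauchy model, which has no mean, has the same leading-order requirement as the Gaussian model. The variance-gamma model has moments of all orders, but its requirement is polynomial in $1/\alpha$.

Skewness can also be costly. The skew-$t$ model with $f=b^2\sim\nu/\chi_\nu^2$ and $\nu>2$ has $v=(1/b,b)$. Theorem 1(i) then gives $n^*\gtrsim\alpha^{-2/\nu}$.

## 6. Discussion

For the models studied here, the sample size requirement is a leverage condition. The sample must be large enough that its linear combinations reach all but a fraction $\alpha$ of the latent population.

Three limitations remain. First, the lower bounds concern rules that threshold a given score, uniformly over scores and dimensions. They do not rule out smaller samples for special scores, in fixed dimension, or for classifiers that use the left-out data to change the score. Second, Assumption 2 excludes the skew-$t$ model and finite mixtures, for which we have no matching upper bound. Third, Theorem 1 is asymptotic and we have not optimized $\tau$. Approximating (4) by simulation takes on the order of $1/\tau$ score evaluations, so practical use near the requirement would need sharper constants.

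## Appendix. Proofs

We use three standard facts.

- *Gibbs variational principle.* $\log\int e^F d\sigma\ge\int F\,d\pi-\mathrm{KL}(\pi\|\sigma)$, with equality when $\pi\propto e^F\sigma$.
- *von Bahr and Esseen (1965).* For independent centered $Y_i$ and $1\le r\le2$, we have $\mathbb E|\sum_iY_i|^r\le2\sum_i\mathbb E|Y_i|^r$.
- *Hypercontractivity (Nelson, 1973).* Let $g=\sum_{i\ge0}g_i$ be the Hermite decomposition of $g$ under the standard Gaussian measure. For $0\le r\le1$, we have $\sum_ir^i\|g_i\|_2^2\le\|g\|_{1+r}^2$.

### A.1 Proof of Lemma 1

Replacing $B$ by its preimage under $\Sigma^{1/2}$, we may assume $\Sigma=I$. Put

$$\psi(D)=A(1-e^{-D/j}),\qquad D\ge0.$$

This function is increasing and strictly concave, and $0<\psi'<1$.

**Step 1: small entropy forces spread.** We claim that

$$\mathrm{KL}(\pi\|\sigma)\le D\quad\Longrightarrow\quad\Big\|\int uu^\top d\pi\Big\|\le1-(1+\lambda)\psi'(D). \tag{8}$$

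Let $e\in E$ be a unit vector. Under $\sigma$, the variable $\langle y,e\rangle$ has density $c_m(1-x^2)^{(m-3)/2}$, with $c_m\le\sqrt{m/6}$. Hence

$$\mathbb E_\sigma(1-\langle y,e\rangle^2)^{-j}=c_m\int_{-1}^1(1-x^2)^{-1/2}dx\le m.$$

Jensen's inequality and the variational principle give

$$-j\log\big(1-\mathbb E_\pi\langle y,e\rangle^2\big)\le D+\log m.$$

That is, $\mathbb E_\pi\langle y,e\rangle^2\le\zeta$, where $\zeta=1-m^{-1/j}e^{-D/j}$.

Split any unit vector $\theta\in\mathbb R^n$ into $\theta_\perp\perp E$ and $\theta_E\in E$. Then

$$\big(\mathbb E_\pi\langle\theta,u\rangle^2\big)^{1/2}\le|\theta_\perp|\sqrt h+|\theta_E|\sqrt{(1-h)\zeta}\le\sqrt{h+(1-h)\zeta}.$$

This proves (8).

**Step 2: a differential inequality.** Let $g:\mathbb R^d\to(0,1]$ be smooth and bounded away from zero, with bounded derivatives of every order. For $t\in[0,1]$, let

$$g_t(x)=\mathbb E\,g(x+\sqrt{1-t}\,\xi),\qquad\xi\sim\mathcal N(0,I_d).$$

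For a $d\times n$ matrix $Y$, put $F(u)=\log g_t(Yu)$ and $a(u)=(\nabla\log g_t)(Yu)$. With $r=1/\psi'(D)$, define

$$U_D(t,Y)=\frac1r\log\int e^{rF}d\sigma+D\psi'(D)-\psi(D).$$

Let $\pi_D\propto e^{rF}\sigma$, and write $\langle\cdot\rangle$ for averages under $\pi_D$. Put $J=\langle au^\top\rangle$ and $\mathcal L=\partial_t+\frac12\Delta_Y$.

Since $|u|=1$ and $g_t$ solves the backward heat equation, $\mathcal LF=-|a|^2/2$ and $\nabla_YF=au^\top$. Differentiating under the integral gives

$$\nabla_YU_D=J,\qquad \mathcal LU_D=\tfrac12\big\{(r-1)\langle|a|^2\rangle-r\|J\|_{\rm F}^2\big\},$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Therefore

$$\mathcal Le^{-\lambda U_D}=-\tfrac\lambda2e^{-\lambda U_D}\big\{(r-1)\langle|a|^2\rangle-(r+\lambda)\|J\|_{\rm F}^2\big\}.$$

Cauchy-Schwarz, applied to each row of $J$, gives $\|J\|_{\rm F}^2\le\langle|a|^2\rangle\,\|\langle uu^\top\rangle\|$. Also,

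$$(r+\lambda)\Big(1-\frac{1+\lambda}r\Big)\le r-1.$$

Combining these with (8), at any point $(t,Y)$,

$$\mathrm{KL}(\pi_D\|\sigma)\le D\quad\Longrightarrow\quad\mathcal Le^{-\lambda U_D}\le0. \tag{9}$$

**Step 3: choosing the exponent.** Fix $D_0<\infty$ and set

$$U=\max\Big\{-\psi(D_0),\ \max_{0\le D\le D_0}U_D\Big\}.$$

Suppose that $U=U_D>-\psi(D_0)$ at some point, and put $K=\mathrm{KL}(\pi_D\|\sigma)$. We show that $K=D$. By strict concavity,

$$U_D=\langle F\rangle-\{\psi(D)+\psi'(D)(K-D)\}\le\langle F\rangle-\psi(K),$$

with equality only if $K=D$. Since $F\le0$, this also shows that $K<D_0$. The variational principle gives $U_K\ge\langle F\rangle-\psi(K)$. The maximality of $U_D$ therefore forces $K=D$.

Thus $e^{-\lambda U}$ is the pointwise minimum of a family of smooth functions. At each point, a member attaining the minimum satisfies $\mathcal L(\cdot)\le0$ there: either it is the constant member, or (9) applies.

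The derivatives of these functions up to order three are bounded uniformly over the family. Taylor expansion of the minimizing member gives

$$\mathbb E\,e^{-\lambda U(t+\eta,\,Y+\sqrt\eta\,\mathbf G)}\le e^{-\lambda U(t,Y)}+O(\eta^{3/2}),$$

uniformly in $(t,Y)$. Iterate this $1/\eta$ times with independent increments, and let $\eta\to0$. We obtain

$$\mathbb E\,e^{-\lambda U(1,\mathbf G)}\le e^{-\lambda U(0,0)}\le e^{-\lambda U_0(0,0)}=\{\mathbb E\,g(\xi)\}^{-\lambda}. \tag{10}$$

**Step 4: passing to indicators.** Take a sequence of such functions $g$ converging to $\mathbb 1_B$ almost everywhere. By Fubini's theorem, for almost every $\mathbf G$ we have $g(\mathbf Gu)\to\mathbb 1_B(\mathbf Gu)$ for $\sigma$-almost every $u$. The convergence then holds in $L^r(\sigma)$, uniformly over bounded $r\ge1$.

Put $\ell=\log(1/\hat p)\in[0,\infty]$. Uniformly in $D\le D_0$,

$$e^{U_D(1,\mathbf G)}\to\exp\{-\psi(D)-\psi'(D)(\ell-D)\}\le e^{-\psi(\ell)}.$$

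Fatou's lemma and (10) give $\mathbb E\,e^{\lambda\psi(\ell\wedge D_0)}\le p^{-\lambda}$. Let $D_0\to\infty$, and note that $\psi(\ell)=A(1-\hat p^{1/j})$. ∎

### A.2 Proof of Lemma 2

We use the classical fact that one shifted coordinate among $N$ Gaussian coordinates becomes detectable at amplitude $a_N=\sqrt{2\log N}$ (see Ingster and Suslina, 2003). We arrange for the whole sample to stay below this amplitude, while a single rare observation exceeds it.

Choose $\eta>0$ with $\mathbb P\{|w|>(1+3\eta)\rho\}>\alpha$. Choose unit vectors $e_1,\dots,e_H\in\mathbb R^r$ such that

$$\max_l\langle e_l,x\rangle\ge\frac{1+2\eta}{1+3\eta}\,|x|\qquad\text{for all }x.$$

Let $P_{\mathbf j}$ be the law (7) with $\theta_l=a_Ne_l/\rho$ and positions $\mathbf j=(j_1,\dots,j_H)$. Let $P_*$ be the law with all $\theta_l=0$. Write $\mathrm{rms}(x)$ for the root mean square of the entries of $x$, and put

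$$B=\Big\{x:\max_{l,j}x_{lj}>(1+\eta)\,a_N\,\mathrm{rms}(x)\Big\}.$$

Let $N\to\infty$ with everything else fixed. Under each of these laws, $\mathrm{rms}(X)/b\to1$ in probability. Also $\max_{l,j}Z_{lj}/a_N\to1$. It follows that $P_*(B)\to0$, whereas

$$\liminf_N P_{\mathbf j}(B)\ge\mathbb P\{|w|>(1+3\eta)\rho\}>\alpha.$$

By symmetry, $P_{\mathbf j}(B)$ does not depend on $\mathbf j$. Validity for the score $\mathbb 1_B$ therefore implies, for large $N$,

$$P_{\mathbf j}^{\otimes n}(\widehat C<1)\le\delta\qquad\text{for all }\mathbf j. \tag{11}$$

Now draw $j_1,\dots,j_H$ independently and uniformly. Condition on the latent pairs $(b_i,w_i)_{i\le n}$, and suppose that $\|(w_1,\dots,w_n)\|<\rho$. Then each vector $y_l=(\langle e_l,w_i\rangle/\rho)_{i\le n}$ has norm less than one.

The rows are conditionally independent. For row $l$, the likelihood ratio of the sample with respect to $P_*$ is

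$$\mathrm{LR}_l=\frac1N\sum_{j=1}^N\exp\{a_N\langle y_l,\xi_j\rangle-a_N^2|y_l|^2/2\}.$$

Here $\xi_j\in\mathbb R^n$ collects the $(l,j)$ entries of $X_i/b_i$. Under $P_*$, these vectors are i.i.d. $\mathcal N(0,I_n)$.

Choose $\beta\in(1,2]$ with $\beta|y_l|^2<1$. The von Bahr-Esseen inequality gives

$$\mathbb E_*|\mathrm{LR}_l-1|^\beta\le8\,N^{(\beta-1)(\beta|y_l|^2-1)}\to0.$$

So on a latent event of probability $p_n$, the conditional total variation distance between the two sample laws tends to zero. Dominated convergence and (11) yield

$$P_*^{\otimes n}(\widehat C<1)\le\delta+1-p_n+o(1).$$

When $\widehat C\ge1$, the classifier is identically zero. Taking $P_0=P_*$ with $N$ large proves the first claim.

For this score $C_{\alpha'}=0$. Hence, if $p_n>\delta$, no valid rule using $n$ or fewer observations is informative. ∎

### A.3 Proof of Theorem 1(ii)

Since $n\ge q(\alpha)$, we may assume that $n$ is large in terms of $\varepsilon$, $\delta$ and $Q$. Let $dv$ denote Lebesgue measure on $(0,\infty)\times\mathbb R^{k-1}$ for a random scale, and on $\{1\}\times\mathbb R^{k-1}$ for a fixed scale. In the latter case it is a unit point mass when $k=1$. By Assumption 2, $Q$ and $dv$ have the same null sets.

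For a Borel set $B$, define

$$B_v=\{x:(Mv+x)/v^{(1)}\in B\},\qquad p(v)=\mathbb P(G\in B_v).$$

Then $P_0(B)=\int p\,dQ$. In Steps 1 to 3 we assume $P_0(B)\ge\alpha$ and show that $\mathbb P\{\widehat P(B)\le\tau\}\le\delta$. By (5), this proves validity.

**Step 1: many sections $B_v$ are large.** Define

$$p_0(v)=\mathbb P\{Z^2>(1-\varepsilon)n-|v|_*^2\},\qquad\mathcal V=\{v:p(v)>p_0(v)\}.$$

The set $\mathcal V$ does not depend on the data. Since $q(\alpha)\le(1-2\varepsilon)n$,

$$Q(\mathcal V)\ge\int(p-p_0)\,dQ\ge\mathbb P\{(1-2\varepsilon)n<T\le(1-\varepsilon)n\}\ge e^{-n}.$$

For the last inequality, intersect the independent events $\{|v|_*^2\le2k\}$ and $\{(1-2\varepsilon)n<Z^2\le(1-\varepsilon)n-2k\}$. The first has probability at least $1/2$ because $\mathbb E|v|_*^2=k$. The second has probability at least $e^{-n/2}$ for large $n$.

If $v\in\mathcal V$, then $p_0(v)<1$, so $|v|_*^2<(1-\varepsilon)n$. The bound $\mathbb P(|Z|>x)\ge e^{-x^2/2}/(2+2x)$ then gives

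$$\log\frac1{p(v)}\le\frac{(1-\varepsilon)n-|v|_*^2}2+\log n. \tag{12}$$

**Step 2: the combinations meet these sections.** By the law of large numbers, the event

$$\mathcal E=\{(1-\varepsilon/4)\,n\Omega\preceq VV^\top\preceq2n\Omega\}$$

has probability tending to one. Condition on a value of $V$ in $\mathcal E$. The columns of $\mathbf G$ remain i.i.d. $\mathcal N(0,\Sigma)$.

For $v\in\mathcal V$, the leverage $h=h(v)$ satisfies

$$h\le|v|_*^2/n+\varepsilon/4\le1-3\varepsilon/4.$$

Together with (12), this gives

$$\log\frac1{p(v)}\le\frac n2\Big(1-h-\frac{3\varepsilon}4\Big)+\log n.$$

Let $\hat p(v)$ be the fraction of the sphere $S_v$ on which $\mathbf Gu\in B_v$. Apply Lemma 1 with $E=\ker V$, $m=n-k$, $u_0=V^\top(VV^\top)^{-1}v$ and $\lambda=\varepsilon/8$. Since $jm^{-1/j}=n/2-O(\log n)$,

$$A(1-\varepsilon/8)\ge\frac n2\Big(1-h-\frac\varepsilon4\Big)-O(\log n)\ge\log\frac1{p(v)}+\frac{\varepsilon n}8.$$

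Markov's inequality gives

$$\mathbb P\{\hat p(v)\le(\varepsilon/8)^j\mid V\}\le e^{-\varepsilon^2n/64}.$$

Let $\mathcal V'=\{v\in\mathcal V:\hat p(v)>(\varepsilon/8)^{n/2}\}$. Integrate the last bound over $\mathcal V$ and apply Markov's inequality again. With conditional probability at least $1-2e^{-\varepsilon^2n/64}$, we get $Q(\mathcal V')\ge e^{-n}/2$.

Since $Q$ has a density, this implies $\int_{\mathcal V'}dv\ge\kappa_n$, for a number $\kappa_n>0$ that depends only on $n$ and $Q$.

**Step 3: removing knowledge of the latent variables.** The spheres $S_v$ depend on the unobserved matrix $V$. We show that $\Pi$ gives them enough mass anyway.

Let $u$ be uniform on the unit sphere of $\mathbb R^n$. Then $Vu$ has density

$$\varrho(v)=\frac{\Gamma(n/2)}{\pi^{k/2}\,\Gamma((n-k)/2)}\,\det(VV^\top)^{-1/2}\,\{1-h(v)\}_+^{(n-k-2)/2}.$$

Given $Vu=v$, the vector $u$ is uniform on $S_v$. On $\mathcal E$, every $v\in\mathcal V$ satisfies $\varrho(v)\ge c_Q(3\varepsilon/4)^{n/2}$, where $c_Q>0$ depends only on $Q$.

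Put $\omega=\prod_i\frac12\min(b_i,1/b_i)$. We claim that

$$\widehat P(B)\ge\omega\int_{\mathcal V'}\varrho(v)\,\hat p(v)\,dv. \tag{13}$$

For a random scale, the density of $y_i=b_iz_i$ satisfies

$$\frac{b_i}{\pi(b_i^2+y^2)}\ge\frac{\min(b_i,1/b_i)}{\pi(1+y^2)}\ge\frac12\min(b_i,1/b_i)\,\frac{e^{-y^2/2}}{\sqrt{2\pi}}.$$

So the law of $u=y/|y|$ dominates $\omega$ times the uniform law. The coefficients $c_i$ are proportional to $u_i/b_i$ and sum to one. Thus (6) gives (13).

For a fixed scale, $\Pi$ is the uniform law of $u$ conditioned on $\sum_iu_i=1$. The density of $\sum_iu_i$ is at most one. So under $\Pi$, the density of $Vu$ with respect to $dv$ is at least $\varrho$. Again (6) gives (13).

Choose $\omega_0>0$ with $\mathbb P(\omega<\omega_0)\le\delta/2$, and set

$$\tau=\tfrac12\min\{1,\ c_Q\,\omega_0\,\kappa_n\,(\varepsilon/4)^n\}. \tag{14}$$

By Step 2 and (13),

$$\mathbb P\{\widehat P(B)\le\tau\}\le\delta/2+\mathbb P(\mathcal E^c)+2e^{-\varepsilon^2n/64}\le\delta.$$

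**Step 4: informativeness.** Let $c\sim\Pi$ be independent of the sample. Then $\mathbf Xc$ has the form (2), with the same $\mu$, $\Lambda$ and $\Sigma$. Its latent pair is

$$\Big(\sum_ic_if_i,\ \big(\textstyle\sum_ic_i^2b_i^2\big)^{1/2}\Big).$$

Call the law of this pair $Q'$. Condition on $c$, choose an index with $c_i\ne0$, and condition on all the other latent pairs. The displayed pair is then a smooth injective function of $(f_i,b_i)$ with nonvanishing Jacobian. For a fixed scale, its second component equals one and the same statement applies to $f_i$ alone. Hence $Q'\ll Q$ by Assumption 2.

For every Borel set $B$ and every $K>0$, it follows that

$$\mathbb E\,\widehat P(B)=\int p\,dQ'\le K\,P_0(B)+Q'\{dQ'/dQ>K\}. \tag{15}$$

Given $\eta\in(0,1)$, choose $K\ge1$ so that the last term is at most $\eta\tau/2$. Put $\alpha'=\eta\tau/(2K)$. Markov's inequality and (5) give $\mathbb P(\widehat C\le C_{\alpha'})\ge1-\eta$. The law $Q'$ depends only on $Q$ and $n$, so $\alpha'$ has the required uniformity. ∎

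### A.4 Proof of Theorem 3

Let $W=b^2$. It has the bounded density

$$g_\nu(x)=c_\nu\,x^{-1-\nu/2}e^{-\nu/(2x)}.$$

The constants $C$ and $c_0$ below may depend on $\nu$ and $\delta$. In part (a) they may also depend on $\varepsilon$.

**Part (a).** Since $\mathbb E|\log b|<\infty$, Markov's inequality allows $\omega_0=e^{-Cn}$. The density of $v=1/b$ is proportional to $v^{\nu-1}e^{-\nu v^2/2}$, which belongs to $L^r$ for some $r>1$. Hölder's inequality then allows $\kappa_n=e^{-Cn}$. So (14) gives $\tau\ge e^{-Cn}$.

The squared scale of $\mathbf Xc$ is $W'=\sum_ic_i^2W_i$. Some $|c_i|$ is at least $1/n$, so the density of $W'$ is at most $n^2\sup g_\nu$. Let $K$ be a large constant. On the interval $[1/(Kn),e^{Kn}]$, we obtain $dQ'/dQ\le e^{CKn}$.

It remains to bound the two tails of $W'$. Cauchy-Schwarz gives $1\le W'\sum_iW_i^{-1}$, so

$$\mathbb P\{W'<1/(Kn)\}\le\mathbb P(\chi^2_{n\nu}>Kn\nu)\le e^{-c_0Kn}.$$

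In the other direction,

$$W'\le n\,(\max_iW_i)\,(\max_iz_i^2)\,\Big(\sum_iz_i\Big)^{-2}.$$

Each of $W_i$, $z_i^2$ and $(\sum_iz_i)^{-2}$ has a polynomially decaying tail. A union bound gives $\mathbb P(W'>e^{Kn})\le e^{-c_0Kn}$.

As in (15), we conclude that

$$\mathbb E\,\widehat P(B)\le e^{CKn}P_0(B)+2e^{-c_0Kn}.$$

For a large enough constant $K$, this is at most $\delta\tau$ whenever $P_0(B)\le\alpha'=\delta\tau e^{-CKn}/2$. Since $n=O(L)$, we have $\alpha'\ge\alpha^{K_1}$. Markov's inequality and (5) finish the proof.

**Part (b): the rule.** Let $m=\lfloor n/3\rfloor$. Let $\bar X$ be the mean of $m$ observations, and let $\Delta_1,\dots,\Delta_m$ be differences of disjoint pairs of the others.

Choose $x_0=1/(CL)$ so that $\mathbb P(W<2x_0)\le\alpha^2/100$. Draw $W^*$ from the law of $W$ conditioned on $W\ge x_0$, and draw independent random signs $\epsilon_i$. Let $\widehat P$ be the law, given the data, of

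$$X^*=\bar X+\Big(\frac{W^*}{2m\,\mathbb EW}\Big)^{1/2}\sum_{i=1}^m\epsilon_i\Delta_i.$$

This is a multiplier bootstrap with a random scale. We use it in (4) with $\tau=(1-\varepsilon/2)\alpha$.

Condition on the latent scales of the sample. Then

$$\bar X=\mu+\beta_0\Sigma^{1/2}\xi_0,\qquad\Delta_i=\beta_i\Sigma^{1/2}\xi_i,$$

where the $\xi_i$ are independent standard Gaussian vectors and the $\beta_i$ are fixed numbers. Put $\vartheta=\sum_{i\ge1}\beta_i^2/(2m\,\mathbb EW)$. Since $\nu>4$, we have $\mathbb EW^2<\infty$. So, with probability at least $1-\delta/2$,

$$\beta_0^2\le\frac Cm,\qquad|\vartheta-1|\le\frac C{\sqrt m},\qquad\frac{\sum_{i\ge1}\beta_i^4}{(\sum_{i\ge1}\beta_i^2)^2}\le\frac Cm. \tag{16}$$

We work conditionally on scales satisfying (16). Put $\eta=L/\sqrt m$. By increasing $K_2$, we can make $\eta/\varepsilon$ as small as needed.

**Bias.** Given $W^*$ and the signs, $X^*=\mu+\sqrt x\,\Sigma^{1/2}\xi$, where $\xi$ is standard Gaussian and $x=\beta_0^2+\vartheta W^*$. The variable $x$ is supported on $[x_1,\infty)$ for some $x_1\in[x_0/2,2x_0]$.

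On this range, $W^*/x=1+O(m^{-1/2})$ and $1/x=O(L)$. From the formula for $g_\nu$, the density of $x$ therefore differs from $g_\nu(x)$ by a relative error of at most $C\eta+\varepsilon/50$. The omitted range has $g_\nu$-mass at most $\alpha\varepsilon/100$. Hence, for every Borel set $B$,

$$|\mathbb E\,\widehat P(B)-P_0(B)|\le(C\eta+\varepsilon/50)\{P_0(B)+\alpha\}. \tag{17}$$

**Variance.** Make two independent draws of $W^*$ and the signs, giving $(x,\xi)$ and $(x',\xi')$. The correlation between $\xi$ and $\xi'$ is

$$\rho=a_0+a_1S,\qquad S=\frac{\sum_{i\ge1}\epsilon_i\epsilon_i'\beta_i^2}{\sum_{i\ge1}\beta_i^2}.$$

Here $a_0$ and $a_1$ depend only on $(x,x')$, with $0\le a_0\le CL/m$ and $0\le a_1\le1$. The variable $S$ is symmetric and independent of $(x,x')$. By (16), it is sub-Gaussian with variance proxy $C/m$. Consequently,

$$|\mathbb E(\rho\mid x,x')|\le CL/m,\qquad\mathbb E(\rho^2e^{2L|\rho|}\mid x,x')\le C/m. \tag{18}$$

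Consider the indicators of the sets $\{y:\mu+\sqrt x\,\Sigma^{1/2}y\in B\}$ and $\{y:\mu+\sqrt{x'}\,\Sigma^{1/2}y\in B\}$. Let $p$ and $p'$ be their Gaussian means, and let $\gamma_i$ be the inner product of their degree-$i$ Hermite components. At correlation $\rho$, their covariance is $\sum_{i\ge1}\gamma_i\rho^i$.

Put $\Theta=(p+\alpha)(p'+\alpha)$. Cauchy-Schwarz and hypercontractivity give, for $0\le r\le1$,

$$\sum_i|\gamma_i|r^i\le(pp')^{1/(1+r)}\le\Theta e^{2Lr}.$$

Taking first $r=1/L$ and then $r=\max(|\rho|,1/L)$, we obtain

$$|\gamma_1|\le e^2L\,\Theta,\qquad\sum_{i\ge2}|\gamma_i||\rho|^i\le L^2\rho^2e^{2+2L|\rho|}\,\Theta.$$

Averaging and using (18),

$$\mathrm{Var}\,\widehat P(B)\le C\eta^2\{\mathbb E\,\widehat P(B)+\alpha\}^2.$$

Combine this with (16), (17) and Chebyshev's inequality. For large $K_2$, with unconditional probability at least $1-\delta$,

$$|\widehat P(B)-P_0(B)|\le\frac\varepsilon8\{P_0(B)+\alpha\}.$$

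On this event, $P_0(B)\ge\alpha$ implies $\widehat P(B)>\tau$, and $P_0(B)\le(1-\varepsilon)\alpha$ implies $\widehat P(B)\le\tau$. Both guarantees follow from (5).

**Part (b): the converse.** Define $t>t'$ by

$$\mathbb P(Z>t)=(1-3\varepsilon/2)\alpha,\qquad\mathbb P(Z>t')=(1+\varepsilon)\alpha.$$

The normal hazard rate at $x$ is at least $x$, so $t^2-t'^2\le C\varepsilon$. Also $t'^2\ge c_0L$. Hence $\kappa=t^2/t'^2-1$ is at most $C\varepsilon/L$, with absolute constants.

Let $P$ and $P'$ be the centered $t_\nu$ laws with $\Sigma=I_d$ and $\Sigma=\mathrm{diag}(1+\kappa,1,\dots,1)$, respectively. Put $B=\{x:x^{(1)}>t\,\mathrm{rms}(x)\}$. For large $d$,

$$P(B)<(1-\varepsilon)\alpha,\qquad P'(B)>\alpha.$$

For the score $\mathbb 1_B$, the event $\{\widehat C<1\}$ must therefore have probability at least $1-\delta$ under $P$ and at most $\delta$ under $P'$.

Revealing the latent scales can only increase relative entropy, so the relative entropy between the two sample laws is at most $n\kappa^2/4$. Pinsker's inequality gives $n\kappa^2\ge8(1-2\delta)^2$, which proves the claim. ∎
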